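# Order Optimal Formations for Gradient Free Source Seeking in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents holds a rigid planar formation, no two closer than $h$, and descends a scalar field along a linear estimate of its gradient. We ask which formation ends closest to the source. Bounds based on the gradient estimation error give a neighbourhood of radius of order $\kappa h$, where $\kappa$ is the condition number of the field. We prove that this is optimal for Polyak-Łojasiewicz fields, but that for strongly convex fields the optimal order is $\kappa^{2/3}h$. It is attained by a weighted simplex gradient on a square grid seen in perspective. The construction uses order $\kappa^{1/3}$ agents, and that many are necessary. Lattices and regular polygons cannot improve on $\kappa^{3/4}h$, whatever their size and weights. The guarantee extends to moving sources and bounded measurement noise.

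## 1 Introduction

A network of mobile sensors can locate the source of a field by combining simultaneous readings into a descent direction. Physical agents must stay some distance $h$ apart, so this direction is biased and the network only reaches a neighbourhood of the source. We study how small the choice of formation can make that neighbourhood.

Earlier work assesses a formation by how well it estimates the gradient. Michael, Manzie, Wood, Zelazo and Shames [1], extending [2], bound the error of the simplex gradient in terms of the neighbour geometry. They convert this into a tracking bound and compare hexagonal and rectangular formations. Least squares estimates are used in [3], circular formations in [4], and large swarms of general shape in [5]. Related error bounds hold for finite differences [6] and spherical designs [7], and [8] gives a lower bound on the gradient error of a circular scan.

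Suppose that the field has an $L$-Lipschitz gradient and satisfies the Polyak-Łojasiewicz (PL) inequality with constant $\mu$. Then the gradient error bounds are at best of order $Lh$, and the resulting neighbourhood has radius of order $\kappa h$, where $\kappa=L/\mu$. We are not aware of an earlier guarantee for separated agents that is sublinear in $\kappa$ over all strongly convex fields, or of a lower bound on the neighbourhood that covers all formations.

Our tools come from other areas. Estimating the gradient of a smoothed field is standard in randomised optimisation [9]. Our use of Plancherel's identity follows discrepancy theory [10, 11]. Lattices with a badly approximable slope are classical there [12, 13], as is the analysis of lattice cubature by Poisson summation [14]. Iosevich and Kolountzakis [15] observed that a striped pattern has large discrepancy in one direction but small discrepancy on average over directions. The new ingredient here is a perspective map, which makes every single direction behave like such an average.

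**Contributions.** For rigid planar formations with linear gradient estimates,

- we determine, up to absolute constants, the best neighbourhood for every bound $R$ on the formation radius: it is $\kappa^{2/3}h+\kappa h^3/R^2$ for strongly convex fields and $\kappa h$ for PL fields;
- we construct a formation attaining $\kappa^{2/3}h$ with the least possible order of agents, and bound its tracking error for a moving source;
- we show that lattices and regular polygons miss the optimum by a power of $\kappa$.

Section 2 states the problem and Section 3 gives the lower bounds. Section 4 presents the optimal formation, Section 5 compares it with the standard ones, and Section 6 discusses what remains open.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means that this holds in both directions.

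At iteration $k$, agent $j\in\{1,\dots,n\}$ is at $x_k^{(j)}=c_k+\xi_j\in\mathbb R^2$ and obtains a reading $y_k^{(j)}$ of the field $f_k$ there. The offsets $\xi_j$ are fixed. Given weights $w_j\in\mathbb R^2$ and a step size $\alpha>0$, the formation moves by

$$c_{k+1}=c_k-\alpha g_k,\qquad g_k=\sum_{j=1}^n w_j\,y_k^{(j)}.\tag{1}$$

**Assumption 1 (Separation).** $|\xi_j-\xi_l|\ge h$ whenever $j\ne l$.

**Assumption 2 (Consistency).** The estimate is exact on affine fields, that is, $\sum_jw_j=0$ and $\sum_jw_j\xi_j^T=I$.

A *design* is a choice of $n$, offsets and weights satisfying both assumptions. Its *radius* is $\max_j|\xi_j|$.

**Remark 1.** Assumption 2 admits finite differences, simplex gradients, least squares fits and their averages. In particular, it admits the mean of the agents' simplex gradients, which drives the centroid in [1, Algorithm 1] when the agents are in formation. As in [5], we assume that the shape is held exactly and that the sum in (1) reaches every agent. Formations that rotate or deform are outside the model.

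Fix $0<\mu\le L$. Let $\mathcal P$ be the class of fields with an $L$-Lipschitz gradient and a non-empty minimiser set $\mathcal X_f^*$ which satisfy $\frac12|\nabla f|^2\ge\mu(f-f^*)$. Let $\mathcal S\subset\mathcal P$ consist of the $\mu$-strongly convex fields with an $L$-Lipschitz gradient.

**Definition 1.** The *accuracy* of a design on $\mathcal F\in\{\mathcal S,\mathcal P\}$ is

$$M_{\mathcal F}=\inf_{\alpha>0}\ \sup_{f\in\mathcal F,\ c_0\in\mathbb R^2}\ \limsup_{k\to\infty}\ \max_j\ d\big(x_k^{(j)},\mathcal X_f^*\big),$$

where $f_k=f$ for all $k$ and the readings are exact.

This is the analogue for (1) of the constant $M$ sought in [1, Problem 1].

**Problem 1.** Find the smallest values of $M_{\mathcal S}$ and $M_{\mathcal P}$ over all designs of radius at most $R$, and designs attaining them.

There is a simple baseline. By [1, Lemma 1], descent on a static $f\in\mathcal P$ with $\alpha\le1/L$ and gradient errors at most $\bar\varepsilon$ satisfies $\limsup_k d(c_k,\mathcal X_f^*)\le\bar\varepsilon/\mu$. Forward differences on the triangle $\{(0,0),(h,0),(0,h)\}$ have $\bar\varepsilon\le Lh/\sqrt2$. For that design,

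$$M_{\mathcal S}\le M_{\mathcal P}\lesssim\kappa h.\tag{2}$$

**Remark 2.** For $\kappa\ge2$, no design has worst-case gradient error of smaller order than $Lh$ at any point $z$. Indeed, at most one agent lies within $h/3$ of $z$. Take an affine function vanishing at $z$ and at that agent, with slope a small multiple of $Lh$, and cut it off smoothly within this disc. Adding it to $\frac38L|x|^2$ gives a field in $\mathcal S$ with the same readings, and changes the gradient at $z$ by order $Lh$. Hence dividing a worst-case gradient error by $\mu$ can never improve on (2).

## 3 Limits on Every Formation

Fix a design and write $G[f]=\sum_jw_jf(\xi_j)$. We say that $f$ *stalls* the design if $G[f]=0$. In that case $c_k\equiv0$ solves (1) for every $\alpha$. If such an $f\in\mathcal F$ has a unique minimiser, that minimiser lies within $M_{\mathcal F}$ of $\xi_1$. The minimisers $x^*,\tilde x^*$ of any two such fields therefore satisfy

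$$|x^*-\tilde x^*|\le2M_{\mathcal F}.\tag{3}$$

We use (3) to constrain the frequency response of the design,

$$m(\omega)=\sum_jw_je^{\mathrm i\omega\cdot\xi_j}\in\mathbb C^2 .$$

For $\omega\ne0$, let $m_\parallel(\omega)$ and $m_\perp(\omega)$ be its scalar components along and perpendicular to $\omega$. The exact gradient would have response $\mathrm i\omega$.

**Lemma 1.** Let $h=L=1$ and $\kappa\ge10$. Suppose that $M=M_{\mathcal F}$ is finite, where $\mathcal F\in\{\mathcal S,\mathcal P\}$. Put $E=M/\kappa$ and $\lambda_0=\sqrt\kappa/(100M)$.

(i) If $u,a$ are orthonormal and $\psi\in C^2(\mathbb R)$ has $|\psi''|\le1$, then $\big|\sum_j(u\cdot w_j)\psi(a\cdot\xi_j)\big|\le4E$. In particular, $|m_\perp(\omega)|\le4E|\omega|^2$.

(ii) If $0<|\omega|\le\lambda_0$, then $|m_\parallel(\omega)|\ge|\omega|/4$.

(iii) $\displaystyle\int_{|\omega|\le1}|m(\omega)|^2\,d\omega\lesssim\sum_j|w_j|^2\lesssim E^2$.

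*Proof.* The proof is in Appendix A.

By (ii), an accurate design responds to a wide band of frequencies. By (iii), its total response is small. These two requirements limit the accuracy.

**Theorem 1.** Every design with $n$ agents and radius $R$ satisfies

$$M_{\mathcal S}\gtrsim\kappa^{2/3}h+\frac{\kappa h^3}{R^2}+\frac{\kappa^{3/4}h}{n^{1/4}},\qquad M_{\mathcal P}\gtrsim\kappa h.$$

*Proof.* The proof is in Appendix B.

## 4 The Perspective Grid

Let $B$ be the closed unit disc. Define a rotated copy of $\mathbb Z^2$ and a projective map by

$$\Gamma=\Big\{\tfrac1{\sqrt3}\big(n_1+\sqrt2\,n_2,\ n_2-\sqrt2\,n_1\big):n_1,n_2\in\mathbb Z\Big\},$$

$$\Phi(x)=\frac{x}{p(x)},\qquad p(x)=1+\frac{x_2}2 .$$

**Definition 2.** Given $R$, set $\varepsilon=6h/R$. Let $z_1=0,z_2,\dots,z_n$ be the points $z\in B$ with $\Phi(z)\in\varepsilon\Gamma$. The *perspective grid* has offsets $\xi_j=Rz_j$ and uses the weighted simplex gradient

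$$g_k=\operatorname*{argmin}_{g\in\mathbb R^2}\ \sum_j p(z_j)^3\big(1-|z_j|^2\big)^6\Big(y_k^{(j)}-y_k^{(1)}-g\cdot\xi_j\Big)^2.\tag{4}$$

**Lemma 2.** There is an absolute constant $C_0\ge6$ such that, for $R\ge C_0h$, the perspective grid is a design of radius at most $R$ with $n\lesssim(R/h)^2$ and $\sum_j|w_j|\lesssim1/R$.

*Proof.* The proof is in Appendix C.

The motivation is as follows. A lattice performs badly in a narrow valley parallel to its rows, because all agents in a row sample the same point of the valley's cross-section. The perspective map keeps the rows straight but makes them fan out, so that only a few can line up with a given valley. Horizontal lines would remain parallel, and the slope $\sqrt2$ ensures that no row is horizontal.

The next lemma makes this precise. The grid detects a persistent slope of order $Lh^3/R^2$, which is far below the gradient error in Remark 2.

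**Lemma 3.** Let $R\ge C_0h$, and let $f$ be convex with an $L$-Lipschitz gradient. Suppose that $u$ is a unit vector and $u\cdot\nabla f(x)\ge\sigma\ge0$ for $|x|\le2R$. Then the perspective grid satisfies

$$u\cdot G[f]\ge\frac\sigma2-C_1\frac{Lh^3}{R^2},$$

where $C_1$ is an absolute constant.

*Proof.* The proof is in Appendix D.

Far from the source, convexity supplies such a slope in the direction pointing away from it. This gives a tracking bound in which the field may change arbitrarily between iterations, provided that its minimiser moves at bounded speed.

**Theorem 2.** There is an absolute constant $\alpha_0\in(0,1]$ with the following property. Let the fields $f_k\in\mathcal S$ have minimisers $x_k^*$ with $|x_{k+1}^*-x_k^*|\le V$, and let $|y_k^{(j)}-f_k(x_k^{(j)})|\le\eta$. For $R\ge C_0h$, $0<\alpha\le\alpha_0/L$ and every $c_0$, the perspective grid satisfies

$$\limsup_{k\to\infty}\ \max_j\big|x_k^{(j)}-x_k^*\big|\lesssim\sqrt\kappa\,R+\frac{\kappa h^3}{R^2}+\frac{\eta}{\mu R}+\frac{V}{\alpha\mu}.$$

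*Proof.* The proof is in Appendix E.

Together, the two theorems solve Problem 1 up to constants.

**Corollary 1.** For all $\kappa\ge1$ and $h\le R\le\infty$, the infima over designs of radius at most $R$ satisfy

$$\inf M_{\mathcal S}\asymp\kappa^{2/3}h+\frac{\kappa h^3}{R^2},\qquad\inf M_{\mathcal P}\asymp\kappa h.$$

Accuracy $M_{\mathcal S}\lesssim\kappa^{2/3}h$ is attained with $n\lesssim\kappa^{1/3}$ agents. Conversely, $M_{\mathcal S}\le K\kappa^{2/3}h$ requires $n\gtrsim K^{-4}\kappa^{1/3}$.

*Proof.* All the lower bounds follow from Theorem 1, and the upper bound for $\mathcal P$ is (2). For $\mathcal S$, put $R'=\min(R,\kappa^{1/6}h)$, so that $\sqrt\kappa R'\le\kappa h^3/R'^2$. If $R'\ge C_0h$, apply Theorem 2 with radius $R'$ and $V=\eta=0$. Otherwise use the triangle in (2). In both cases $n\lesssim\kappa^{1/3}$ and

$$M_{\mathcal S}\lesssim\kappa h^3/R'^2\le\kappa^{2/3}h+\kappa h^3/R^2.\qquad\square$$

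## 5 Comparison with Standard Formations

The formations simulated in [1] are a rectangular grid and a regular hexagon. In the model (1), neither family becomes optimal by adding agents, changing the spacing or choosing other weights.

**Theorem 3.** Suppose that the offsets of a design either

(a) lie in a translate of a lattice whose non-zero vectors have length at least $h$, or

(b) are the vertices of a regular polygon.

Then $M_{\mathcal S}\gtrsim\kappa^{3/4}h$.

*Proof.* The proof is in Appendix F.

The results for strongly convex fields are collected below.

| Formation | Agents | Accuracy $M_{\mathcal S}$ |
|---|---|---|
| Right triangle with legs $h$ | $3$ | $\asymp\kappa h$ |
| Subset of a lattice, as in (a) | any number | $\gtrsim\kappa^{3/4}h$ |
| Regular polygon | any number | $\gtrsim\kappa^{3/4}h$ |
| Perspective grid, $R\asymp\kappa^{1/6}h$ | $\asymp\kappa^{1/3}$ | $\asymp\kappa^{2/3}h$ |
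| Any formation | any number | $\gtrsim\kappa^{2/3}h$ |

## 6 Conclusion

Under the PL inequality alone, three agents are as accurate as any rigid formation, up to a constant. Under strong convexity, a larger team reduces the neighbourhood from order $\kappa h$ to order $\kappa^{2/3}h$ and no further. The improvement cannot be detected from the worst-case gradient error.

We have not optimised the constants, and we do not claim that the perspective grid is preferable at moderate $\kappa$. We leave open the optimal exponent in higher dimensions, the optimal accuracy with far fewer than $\kappa^{1/3}$ agents, and the effect of nonlinear estimates or imperfect formation keeping.

## A Proof of Lemma 1

Here $\mu=1/\kappa\le1/10$. By Assumption 2, the field $F(x)-G[F]\cdot x$ stalls the design for every function $F$.

**(i)** Write $s=u\cdot x$ and $t=a\cdot x$, and put

$$F_\pm=\tfrac12\mu s^2+\tfrac14t^2\pm\tfrac14\psi(t).$$

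The curvature in $t$ lies in $[\frac14,\frac34]$, so the fields $F_\pm-G[F_\pm]\cdot x$ belong to $\mathcal S$. Their minimisers have $s$-coordinates $\kappa\,u\cdot G[F_\pm]$, which differ by $\frac\kappa2\sum_j(u\cdot w_j)\psi(a\cdot\xi_j)$. The first claim follows from (3). For the second, write $\omega=\lambda a$, take $\psi(t)=\lambda^{-2}\cos(\lambda t+\varphi)$, and maximise over $\varphi$.

**(ii)** Let $\omega=\lambda e$ with $|e|=1$ and $0<\lambda\le\lambda_0$. Suppose that $|m_\parallel(\omega)|<\lambda/4$. Put $\theta=\kappa^{-1/2}$, and choose orthonormal $u,a$ with $e=\theta u+\sqrt{1-\theta^2}\,a$. Let $e^\perp$ be a unit normal to $e$. The matrix $H=2\mu uu^T+\frac12aa^T$ satisfies

$$e^TH^{-1}e\le\tfrac52,\qquad|e^TH^{-1}e^\perp|\le\tfrac1{2\theta}.\tag{5}$$

Let $z=H^{-1}G[\frac12x^THx]$. The field $F=\frac12(x-z)^TH(x-z)$ lies in $\mathcal S$, stalls the design, and has minimiser $z$. Define

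$$\psi(x)=\frac{\sin(\omega\cdot(x-z))}{5\lambda^2},\qquad f=F+\psi-G[\psi]\cdot x.$$

By (5), $\frac15ee^T\preceq\frac12H$, so $\frac12H\preceq\nabla^2f\preceq\frac32H$. Thus $f\in\mathcal S$, and $f$ also stalls the design.

Write $5\lambda G[\psi]=b_1e+b_2e^\perp$. Our supposition gives $|b_1|\le\frac14$, and (i) gives $|b_2|\le4E\lambda\le\theta/4$. The minimiser $z+y$ of $f$ satisfies

$$5\lambda Hy=\big(b_1-\cos(\omega\cdot y)\big)e+b_2e^\perp.\tag{6}$$

Multiplying by $e^TH^{-1}$ and using (5), we find $|\omega\cdot y|\le\frac15\big(\frac{25}8+\frac18\big)=0.65$. Hence $\cos(\omega\cdot y)\ge\frac34$. The $u$-component of (6) now gives

$$10\lambda\mu\,|u\cdot y|\ge\tfrac\theta2-\tfrac\theta4 .$$

So $|y|\ge\sqrt\kappa/(40\lambda)\ge2.5M$, contradicting (3).

**(iii)** Fix a smooth radial function $\chi\ge0$ of integral one, supported in $|x|<\frac12$. Put $U(x)=\sum_jw_j\chi(x-\xi_j)$. The summands have disjoint supports and $\chi$ is radial, so

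$$\|U\|_{L^2}^2=\|\chi\|_{L^2}^2\sum_j|w_j|^2,\qquad\|\partial_1U_2-\partial_2U_1\|_{L^2}^2=\|\partial_1\chi\|_{L^2}^2\sum_j|w_j|^2 .$$

The second identity, Plancherel's identity and (i) give

$$\sum_j|w_j|^2\asymp\int|\omega|^2|m_\perp|^2|\hat\chi|^2\le16E^2\int|\omega|^6|\hat\chi|^2\lesssim E^2.$$

For $|\omega|\le1$ we have $\hat\chi(\omega)=\int\chi(x)\cos(\omega\cdot x)\,dx\ge\frac12$. The first identity therefore gives $\int_{|\omega|\le1}|m|^2\lesssim\|U\|_{L^2}^2\lesssim\sum_j|w_j|^2$. $\square$

## B Proof of Theorem 1

Rescale so that $h=L=1$. Separation gives $M_{\mathcal P}\ge M_{\mathcal S}\ge\frac12$ and $R\ge\frac12$, which settles the case $\kappa<10$. We may therefore assume that $\kappa\ge10$ and that the accuracy in question is finite.

**Strongly convex fields.** Apply Lemma 1 with $M=M_{\mathcal S}$. Parts (ii) and (iii) give $\min(\lambda_0,1)^4\lesssim E^2$. If $\lambda_0\ge1$, then $M\gtrsim\kappa$. Otherwise $\kappa/M^2\lesssim M/\kappa$. In both cases $M\gtrsim\kappa^{2/3}$.

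By (iii) and the Cauchy-Schwarz inequality, $\sum_j|w_j|\lesssim\sqrt n\,E$. Disc packing gives $n\le(2R+1)^2\le16R^2$. Taking the trace in Assumption 2,

$$2=\sum_jw_j\cdot\xi_j\lesssim R\sqrt n\,E\lesssim R^2E,$$

so $M\gtrsim\kappa/R^2$. Finally, (ii) gives $\lambda_0/4\le\sum_j|w_j|\lesssim\sqrt n\,E$, which rearranges to $M\gtrsim\kappa^{3/4}n^{-1/4}$.

**PL fields.** Now let $M=M_{\mathcal P}$. Fix $\omega=\lambda u$ with $|u|=1$ and $\lambda>0$, and a unit vector $a\perp u$. Write $s=u\cdot x$, $t=a\cdot x$ and $\tau=t-t_0$, and consider

$$f=\mu(s-s_0)^2+\tfrac14\tau^2+\psi,\qquad\psi=\frac{\cos(\lambda s+\varphi)\,(1-\cos\lambda\tau)}{8\lambda^2}.$$

We have $|\psi|\le\tau^2/16$, $|\partial_s\psi|\le|\tau|/8$, $|\partial_t\psi|\le|\tau|/8$ and $\|\nabla^2\psi\|\le\frac38$. Thus $\nabla f$ is $1$-Lipschitz, and $f$ attains its minimum $0$ only at $(s_0,t_0)$. Moreover,

$$|\partial_tf|\ge\tfrac38|\tau|,\qquad2\mu|s-s_0|\le|\partial_sf|+\tfrac13|\partial_tf|.$$

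It follows that

$$f\le\mu(s-s_0)^2+\tfrac5{16}\tau^2\le\Big(\frac{5\kappa}{18}+\frac{20}9\Big)|\nabla f|^2\le\frac\kappa2|\nabla f|^2 .$$

So $f\in\mathcal P$ for all $s_0,t_0,\varphi$.

Choose $\varphi$ so that $e^{\mathrm i\varphi}\,u\cdot m(\omega)=|m_\parallel(\omega)|$. By Assumption 2,

$$G[f]=G\big[\mu s^2+\tfrac14t^2\big]-2\mu s_0u-\tfrac12t_0a+G[\psi].$$

The last term is bounded and continuous in $t_0$, and does not depend on $s_0$. We can therefore choose $t_0$ to make the $a$-component vanish, and then $s_0$ to make the $u$-component vanish. The same construction without $\psi$ gives a second stalling field in $\mathcal P$. Comparing the two values of $s_0$ by (3) yields $|u\cdot G[\psi]|\le4E$.

Put $\omega_\pm=\lambda(u\pm a)$. Expanding $\psi$ in exponentials gives

$$|m_\parallel(\omega)|\le32E\lambda^2+\tfrac12\sum_\pm|u\cdot m(\omega_\pm)|.$$

By Lemma 1(i), $\sqrt2\,|u\cdot m(\omega_\pm)|\le|m_\parallel(\omega_\pm)|+8E\lambda^2$. Let $A(\lambda)$ be the mean of $|m_\parallel(\omega)|/|\omega|$ over the circle $|\omega|=\lambda$. Dividing by $\lambda$ and averaging over $u$, we obtain

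$$A(\lambda)\le A(\sqrt2\lambda)+38E\lambda .$$

Assumption 2 gives $m(\omega)=\mathrm i\omega+O(|\omega|^2)$, so $A(\lambda)\to1$ as $\lambda\to0$. Summing the inequality over the radii $2^{-l/2}\lambda$, $l\ge1$, gives $A(\lambda)\ge1-92E\lambda$.

If $E\le1/200$, then $A\ge\frac12$ on $(0,1]$. Hence $\int_{|\omega|\le1}|m|^2\gtrsim1$, and Lemma 1(iii) gives $E\gtrsim1$. So $E\gtrsim1$ in every case, that is, $M_{\mathcal P}\gtrsim\kappa$. $\square$

## C Proof of Lemma 2

On $B$ we have $\frac12\le p\le\frac32$ and $\det D\Phi=p^{-3}$. For a unit vector $u$, direct differentiation gives

$$p^2\,\partial_u\Phi=v:=u+\big(\tfrac t2,0\big),\qquad t=u_1x_2-u_2x_1.\tag{7}$$

Thus $\frac12\le|v|\le\frac32$ on $B$, and $\Phi$ is $6$-Lipschitz there. It is also injective, so the $z_j$ are at least $\varepsilon/6$ apart. This gives Assumption 1 and $n\lesssim\varepsilon^{-2}$.

For $F$ supported in $B$ and $\nu\in\Gamma$, define

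$$Q(F)=\varepsilon^2\sum_jp(z_j)^3F(z_j),\qquad I_\nu(F)=\int Fe^{\mathrm i\phi_\nu}\,dx,\qquad\phi_\nu=\frac{2\pi}\varepsilon\,\nu\cdot\Phi .$$

For $\nu\ne0$, put $Y=(D\Phi)^{-1}\nu/|\nu|$. This vector field and its derivatives are bounded on $B$ uniformly in $\nu$, and $Y\cdot\nabla\phi_\nu=2\pi|\nu|/\varepsilon$. Integration by parts gives

$$I_\nu(F)=\frac{\mathrm i\varepsilon}{2\pi|\nu|}I_\nu\big(\operatorname{div}(FY)\big),\qquad|I_\nu(F)|\lesssim\Big(\frac\varepsilon{|\nu|}\Big)^l\|F\|_{C^l}\quad(l\le4).\tag{8}$$

The lattice $\Gamma$ is self-dual. For $F\in C^3(\mathbb R^2)$ supported in $B$, Poisson summation in the variable $\Phi(x)$ therefore gives

$$Q(F)=\int F+\sum_{\nu\ne0}I_\nu(F).\tag{9}$$

Define a probability density and its negative gradient by

$$\rho=\tfrac8\pi(1-|x|^2)_+^7,\qquad W=-\nabla\rho=\tfrac{112}\pi(1-|x|^2)_+^6\,x .$$

Then $W\in C^5$ and $\int Wx^T=I$. By (8) and (9),

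$$\Sigma:=Q(Wx^T)=I+O(\varepsilon^3).\tag{10}$$

Choose $C_0\ge6$ so large that $\|\Sigma-I\|\le\frac12$. The normal equations of (4) then have a unique solution of the form (1), with

$$w_j=R^{-1}\varepsilon^2p(z_j)^3\,\Sigma^{-1}W(z_j)\quad(j\ge2),\qquad w_1=-\sum_{j\ge2}w_j .$$

These weights satisfy Assumption 2, and $\sum_j|w_j|\lesssim n\varepsilon^2/R\lesssim1/R$. $\square$

## D Proof of Lemma 3

We keep the notation of Appendix C. Replace $f(x)$ by $f(Rx)/(LR^2)$ and $\sigma$ by $\sigma/(LR)$. Then $R=L=1$ and $\varepsilon\le1$, and we must show that $u\cdot G[f]\ge\sigma/2-O(\varepsilon^3)$.

**Step 1: reduction to finitely many frequencies.** Convolve $f$ with a fixed smooth radial probability density on $B$, rescaled to radius $\varepsilon^{3/2}$. This changes $f$ uniformly by at most $\varepsilon^3/2$, and hence changes $G[f]$ by $O(\varepsilon^3)$. We may thus assume that $f$ is smooth and that

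$$0\preceq\nabla^2f\preceq I,\qquad|\nabla^3f|\lesssim\varepsilon^{-3/2},\qquad|\nabla^4f|\lesssim\varepsilon^{-3},\qquad\partial_uf\ge\sigma\ \text{ on }B.$$

Set

$$S=\int\rho\,\partial_uf\ge\sigma,\qquad r=f-f(0)-\nabla f(0)\cdot x,\qquad F=(u\cdot W)\,r.$$

Then $\|r\|_{C^2(B)}\lesssim1$ and $G[f]=\nabla f(0)+\Sigma^{-1}Q(Wr)$. Integration by parts gives $S=\partial_uf(0)+\int F$. By (8), the terms of (9) with $|\nu|>1/\varepsilon$ have total size

$$\lesssim\sum_{|\nu|>1/\varepsilon}(\varepsilon/|\nu|)^4\,\varepsilon^{-3}\lesssim\varepsilon^3 .$$

Using also (10) and $|Q(Wr)|\lesssim1$, we obtain

$$|u\cdot G[f]-S|\lesssim\varepsilon^3+\sum_{0<|\nu|\le1/\varepsilon}|I_\nu(F)|.\tag{11}$$

**Step 2: one frequency.** Fix $\nu\ne0$ and apply the identity in (8) twice. The resulting amplitude is

$$(u\cdot W)\,Y^T\nabla^2f\,Y+F_1,$$

where $F_1$ involves $r$ and $\nabla r$ but no higher derivatives of $r$. Thus $\|F_1\|_{C^1}\lesssim1$, and (8) applies to $F_1$ once more. Hence

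$$|I_\nu(F)|\lesssim\frac{\varepsilon^3}{|\nu|^3}+\frac{\varepsilon^2}{|\nu|^2}\sum_{a,b=1}^2\big|I_\nu\big((u\cdot W)Y_aY_b\,\partial_a\partial_bf\big)\big|.\tag{12}$$

Fix $a,b$, and write $A=(u\cdot W)Y_aY_b$ and $H=\partial_a\partial_bf$. Then $|H|\le1$. The function $A$ and its derivatives up to order two are bounded by a constant times

$$\zeta=(1-|x|^2)_+^4 .$$

With $v$ and $t$ as in (7), define

$$\ell_\nu=\nu\cdot v=\nu\cdot u+\tfrac12\nu_1t,\qquad\delta=\varepsilon|\nu|^{1/2},\qquad\beta=\frac\varepsilon{2\pi\delta}\le1,\qquad q=\frac1{1+\mathrm i\ell_\nu/\delta}.$$

Since $\partial_ut=0$, we have $\partial_uq=0$. This is where we use that $\Phi$ is projective. Equation (7) also gives

$$e^{\mathrm i\phi_\nu}=q\,(1+\beta p^2\partial_u)\,e^{\mathrm i\phi_\nu}.$$

Write $TA=A-\beta\,\partial_u(p^2A)$. Integrating by parts along $u$,

$$I_\nu(AH)=I_\nu\big(q(TA)H\big)-\beta I_\nu\big(p^2qA\,\partial_uH\big).$$

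Applying the same identity to the first term on the right gives

$$I_\nu(AH)=I_\nu\big(q^2(T^2A)H\big)-\beta I_\nu\big(p^2(qA+q^2TA)\,\partial_uH\big).\tag{13}$$

We have $\nu_1\ne0$ because $\sqrt2$ is irrational. Integrating in the coordinate $t$, the first term of (13) is

$$\lesssim\int_B|q|^2\le4\pi\delta/|\nu_1| .$$

In the second term, write $\partial_uH=\partial_a(\partial_b\partial_uf)$ and integrate by parts in $x_a$. We have $|q|\le1$, $|\nabla q|\lesssim|q||\nu|/\varepsilon$ and $|\nabla\phi_\nu|\lesssim|\nu|/\varepsilon$. This term is therefore

$$\lesssim\frac{\beta|\nu|}\varepsilon\int\zeta\,|q|\,|\nabla\partial_uf|\lesssim|\nu|\int\frac{\zeta\,|\nabla\partial_uf|}{\delta+|\ell_\nu|}.$$

Substituting in (12),

$$|I_\nu(F)|\lesssim\frac{\varepsilon^3}{|\nu|^3}+\frac{\varepsilon^3}{|\nu|^{3/2}|\nu_1|}+\varepsilon^2\int\frac{\zeta\,|\nabla\partial_uf|}{|\nu|\big(\varepsilon|\nu|^{1/2}+|\ell_\nu|\big)}.\tag{14}$$

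**Step 3: summation.** For integers $(n_1,n_2)\ne0$ we have $|n_1^2-2n_2^2|\ge1$. This implies $|\nu_1|\ge1/(3|\nu|)$ for every non-zero $\nu\in\Gamma$.

For $N=1,2,4,\dots$, let $\Gamma_N=\{\nu\in\Gamma:N\le|\nu|<2N\}$, a set of $O(N^2)$ points. Their first coordinates are at least $1/(12N)$ from each other and from zero. Therefore

$$\sum_{\nu\in\Gamma_N}\frac1{|\nu_1|}\lesssim N\log(2N).\tag{15}$$

It follows that the first two terms of (14) sum over all $\nu\ne0$ to $O(\varepsilon^3)$.

For the third term, put $\delta_N=\varepsilon N^{1/2}$ and

$$K_N(x)=\frac1N\sum_{\nu\in\Gamma_N}\frac1{\delta_N+|\ell_\nu(x)|}.$$

Fix $x\in B$. Since $\frac12\le|v|\le\frac32$, we have $|\ell_\nu|\le3N$ on $\Gamma_N$. For each integer $l\ge0$, the points with $l\le|\ell_\nu|<l+1$ lie in two strips of width at most $2$, so there are $O(N)$ of them. The terms with $|\ell_\nu|\ge1$ thus contribute $O(\log(2N))$ to $K_N(x)$. Applying the Cauchy-Schwarz inequality to the remaining $O(N)$ terms,

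$$K_N(x)^2\lesssim\log^2(2N)+\frac1N\sum_{\nu\in\Gamma_N}\frac1{(\delta_N+|\ell_\nu(x)|)^2}.$$

Each summand has integral $O\big(1/(\delta_N|\nu_1|)\big)$ over $B$. By (15),

$$\|K_N\|_{L^2(B)}\lesssim\log(2N)+\varepsilon^{-1/2}N^{-1/4}\sqrt{\log(2N)} .$$

The sum of these norms over dyadic $N\le1/\varepsilon$ is $\lesssim\log^2(2/\varepsilon)+\varepsilon^{-1/2}\lesssim\varepsilon^{-1/2}$. Combining (11), (14) and the Cauchy-Schwarz inequality, we conclude that

$$|u\cdot G[f]-S|\lesssim\varepsilon^3+\varepsilon^{3/2}\,\|\zeta\,\nabla\partial_uf\|_{L^2}.\tag{16}$$

**Step 4: convexity.** Since $0\preceq\nabla^2f\preceq I$, we have $|\nabla\partial_uf|^2\le\partial_u^2f$. Also $|\nabla(\zeta^2)|\lesssim\rho$, and $\partial_uf\ge0$ on $B$. Hence

$$\|\zeta\,\nabla\partial_uf\|_{L^2}^2\le\int\zeta^2\,\partial_u^2f=-\int\partial_u(\zeta^2)\,\partial_uf\lesssim S.$$

By (16) and Young's inequality, $|u\cdot G[f]-S|\le S/2+O(\varepsilon^3)$. Since $S\ge\sigma$, the claim follows. In the original units, the error term is $O(LR\varepsilon^3)=O(Lh^3/R^2)$. $\square$

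## E Proof of Theorem 2

Let

$$\bar D=C\Big(\sqrt\kappa R+\frac{\kappa h^3}{R^2}+\frac\eta{\mu R}\Big),$$

where $C\ge10$ is a sufficiently large absolute constant. Consider one iteration and drop the index $k$. Put $D=|c-x^*|$ and $\Delta=f(c)-f^*\ge\mu D^2/2$. Smoothness, Assumption 2 and Lemma 2 give

$$|\nabla f(c)|\le\sqrt{2L\Delta},\qquad|g-\nabla f(c)|\lesssim LR+\eta/R.\tag{17}$$

Suppose first that $D\ge\bar D$, so that $\Delta\ge50LR^2$. Let $u=(c-x^*)/D$. For $|y|\le2R$, convexity and smoothness give

$$D\,u\cdot\nabla f(c+y)\ge f(c+y)-f(x^*+y)\ge\Delta-2R\sqrt{2L\Delta}-2LR^2\ge\frac\Delta2 .$$

Apply Lemma 3 to $f(c+\cdot)$ with $\sigma=\Delta/(2D)$. Since $\Delta/(8D)\ge\mu\bar D/16$, for $C$ large we get

$$u\cdot g\ge\frac\Delta{4D}-C_1\frac{Lh^3}{R^2}-\eta\sum_j|w_j|\ge\frac\Delta{8D}.$$

Both $LR$ and $\eta/R\le\mu D$ are $O(\sqrt{L\Delta})$, so (17) gives $|g|^2\lesssim L\Delta$. For $\alpha_0$ small enough,

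$$|c-\alpha g-x^*|^2\le D^2-\frac{\alpha\Delta}4+\alpha^2|g|^2\le D^2-\frac{\alpha\Delta}8\le\Big(1-\frac{\alpha\mu}{16}\Big)D^2 .$$

Suppose instead that $D<\bar D$. An exact gradient step with $\alpha\le1/L$ does not increase the distance to $x^*$. By (17), for $C$ large,

$$|c-\alpha g-x^*|\le D+\alpha|g-\nabla f(c)|\le2\bar D.$$

Put $\gamma=1-\alpha\mu/32$ and $D_k=|c_k-x_k^*|$. The two cases give $D_{k+1}\le\max(\gamma D_k,2\bar D)+V$. By induction,

$$D_k\le\gamma^kD_0+2\bar D+\frac{32V}{\alpha\mu}.$$

Every agent is within $R$ of $c_k$, which completes the proof. $\square$

## F Proof of Theorem 3

As in Appendix B, we may take $h=L=1$, $\kappa\ge10$ and $M=M_{\mathcal S}<\infty$. It suffices to show that $\sup_\omega|m(\omega)|\lesssim E$. Lemma 1(ii) then gives $\sqrt\kappa/M\lesssim M/\kappa$, which is the claim.

**(a)** A reduced basis of the lattice has lengths at least $1$ and angle between $60^\circ$ and $120^\circ$. The dual basis vectors thus have length at most $2/\sqrt3$. Let $\Lambda$ be $2\pi$ times the dual lattice. Every point of the plane is within $4\pi/\sqrt3<8$ of $\Lambda$, and translating $\omega$ by an element of $\Lambda$ multiplies $m(\omega)$ by a scalar of modulus one.

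Given $\omega$, choose $\omega',\omega''\in\omega+\Lambda$ within distance $8$ of $(40,0)$ and $(0,40)$ respectively. By Lemma 1(i), the components of $m(\omega)$ perpendicular to $\omega'$ and to $\omega''$ are $O(E)$. These two directions are within $\arcsin\frac15$ of different coordinate axes, so $|m(\omega)|\lesssim E$.

**(b)** Let the polygon have circumradius $r$, and rotate it so that its vertices are at angles $\theta_j=2\pi j/n$ from its centre. We have $n\ge3$, and separation gives $r/n\ge1/(2\pi)$.

Let $a=(\cos\beta,\sin\beta)$ and $u=(-\sin\beta,\cos\beta)$, where $\beta$ is one of the $n$ odd multiples of $\pi/(2n)$ in $(0,\pi)$. Up to a common shift, $a\cdot\xi_j=r\cos(\theta_j-\beta)$. In units of $\pi/(2n)$, the angles $\theta_j-\beta$ are odd and congruent modulo $4$, so no two are negatives of each other modulo $4n$. The projections are therefore the $n$ distinct numbers $r\cos\varphi$, with $\varphi$ an odd multiple of $\pi/(2n)$ in $(0,\pi)$.

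For adjacent values $\varphi,\varphi'$, concavity of the sine gives

$$r|\cos\varphi-\cos\varphi'|=2r\sin\frac\pi{2n}\,\sin\frac{\varphi+\varphi'}2\ge\frac rn\sin\varphi .$$

Hence $a\cdot\xi_j$ is at least $d_j=|\sin(\theta_j-\beta)|/(2\pi)$ from every other projection.

Around each projection, place a smooth bump of half-width $d_j/2$, with the sign of $u\cdot w_j$ and height a small fixed multiple of $d_j^2$. The bumps do not overlap, so their sum $\psi$ satisfies $|\psi''|\le1$. Lemma 1(i) gives

$$\sum_j|u\cdot w_j|\sin^2(\theta_j-\beta)\lesssim E.$$

For an angle $\gamma_j$ independent of $\beta$, we have $|u\cdot w_j|\ge|w_j|\cos^2(\beta-\gamma_j)$. Since $n\ge3$, the mean of $\cos^2(\beta-\gamma_j)\sin^2(\theta_j-\beta)$ over the $n$ values of $\beta$ is

$$\tfrac14-\tfrac18\cos\big(2(\theta_j-\gamma_j)\big)\ge\tfrac18 .$$

Averaging over $\beta$ therefore gives $\sup_\omega|m(\omega)|\le\sum_j|w_j|\lesssim E$. $\square$
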